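\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}
\title{How Much Can Be Learned from Partial Random Walks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated averaging via random walk (DFedRW) stops each walk when a timer expires and aggregates the completed part. If delays are correlated with the data, that part is a biased sample. We determine how much any algorithm can learn from it. Consider $N\ge K$ independent Metropolis--Hastings walks with uniform starts. The first device always finishes, and a hop uses on average at most a fraction $1/K$ of the timer, where a lost hop counts as the whole timer. The graph and the delay laws are unknown, the number of devices is unrestricted, and weighted gradient sums along a walk have variance parameter $\sigma^2$. For quadratic losses, if each link has the same delay law in both directions, the minimax squared error is $(\frac4\pi+o(1))\frac{\sigma^2\ln K}{NK}$ as $K\to\infty$. An exactly unbiased arctangent weighting attains it. Without this symmetry, the minimax error for $K\ge100$ is of order $\frac{\sigma^2}{N+K\sqrt N}$. Once $N\ge K^2$, all steps after the first then gain at most a constant factor. As $N\to\infty$, both obstructions persist on a known complete graph whose links have nearly equal loss probabilities. For smooth convex losses with a gradient bound comparable to $\sigma$, we also obtain the optimal order of the statistical term in both settings.
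\end{abstract}

\section{Introduction}
\subsection{Motivations}
\IEEEPARstart{F}{ederated} learning has to cope with devices that differ both in their data and in their speed. Random walk methods address the first difference by moving the model between neighbors, so that consecutive updates use different datasets. This exposes them to the second difference, because one slow or failed hop holds up the rest of a walk.

The DFedRW method of Wang \textit{et al.} \cite{DFedRW} starts several walks at uniformly drawn devices, sends a timer along with each, and aggregates when the timer runs out. It keeps partial walks, on the grounds that discarding stragglers wastes data and skews the sample. Its convergence bound $\mathcal O(1/k^{1-q})$, for $k$ steps and $\frac12<q<1$, is derived along one uninterrupted trajectory, with a constant that grows with the number of devices. The bound therefore leaves open what interrupted walks are worth in a large network.

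If $N$ walks each complete $K$ steps, they are worth $NK$ samples, after allowing for correlation along the walk. When a walk can be cut short, however, the place where it stops may depend on the data. Only its first device is then certain to be uniformly distributed. A small network could correct for this by estimating how often each device is reached. That is not possible when most devices are seen at most once, which is the natural regime for networks such as the 83,293-device one used in \cite{DFedRW}.

We ask where the value of $N$ partial walks lies between $N$ and $NK$. The answer depends on whether a link behaves in the same way in its two directions.

\subsection{Our Contributions}
The following statements refer to the model of Section III, with $N\ge K$ and $K$ large. Minimax errors are for quadratic losses, and the worst case includes the number of devices.
\begin{itemize}
\item \textit{Symmetric delays.} The walks are worth $(\frac\pi4+o(1))NK/\ln K$ samples (Theorem \ref{t1}). The lower bound holds even for algorithms that receive the entire loss function of every completed device. The matching rule is exactly unbiased and uses no knowledge of the graph or of individual links.
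\item \textit{Arbitrary delays.} The walks are worth $\Theta(N+K\sqrt N)$ samples (Theorem \ref{t2}). It is optimal, up to a constant, to keep only the first $\lceil K/(2\sqrt N)\rceil$ steps of each walk.
\item \textit{Scope of the limits.} As $N\to\infty$, both limits already hold on the complete graph (Theorem \ref{t3}), so better mixing cannot remove them. The lower bounds extend to convex Lipschitz losses, and we give corresponding upper bounds for smooth convex losses (Proposition \ref{p1}).
\end{itemize}

\subsection{Organizations}
Section II reviews earlier work, and Section III sets up the model. Section IV describes two aggregation rules. Section V states the matching bounds, Section VI works out a small example, and Section VII concludes. All proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\one\{\cdot\}$ for an indicator and $\one$ for the all-ones vector. The expectation for a chain started at $x$ is $\E_x$, and $\mu(h)=\sum_x\mu(x)h(x)$. A chain \emph{mixes in $\tau$ steps} if, from every start, its law at time $\tau$ is within $1/4$ of stationarity in total variation. The letters $c$ and $C$ without arguments or subscripts denote positive constants that may change between lines.

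\section{Related Works}
Three lines of work are close to ours. Table \ref{tab1} compares them.

\begin{table}[!h]
\centering
\caption{Treatments of Incomplete Computation}\label{tab1}
\begin{tabular}{lll}
\toprule
References & What is cut short & Type of result\\
\midrule
\cite{FedProx,FedNova} & Local steps on one device & Upper bounds\\
\cite{DFedRW} & Walks, by a timer & Upper bound along one uninterrupted trajectory\\
\cite{PacMan} & Walks, by a malicious node & Convergence to a shifted optimum\\
\cite{GH} & Independent replications, by a budget & Bias formulas and unbiased estimators\\
This paper & Walks, by a timer and link losses & Matching minimax bounds\\
\bottomrule
\end{tabular}
\end{table}

\textit{Stragglers in federated learning}. FedProx \cite{FedProx} accepts partial local work. FedNova \cite{FedNova} shows that unequal numbers of local steps change the objective, and repairs this by normalizing each update. Along a walk, the steps belong to different devices, and Section VI shows that dividing by their number no longer suffices. Wang and Ji \cite{WangJi} estimate unknown participation rates from the history of each client, which requires clients to return.

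\textit{Random walk learning}. Stochastic gradient descent (SGD) along a Markov chain is analyzed in \cite{Duchi,Sun,Even}. The lower bounds in \cite{Duchi,Even}, and the multi-token bound in \cite{Yeh}, concern walks that are never cut short. Egger \textit{et al.} \cite{Egger} replace failed walks by duplication. Chen \textit{et al.} \cite{PacMan} prove that, when a node terminates walks, SGD along surviving copies minimizes a reweighted objective, and they bound the shift. We know of no earlier lower bound, valid for all algorithms, on the cost of walks that are cut short in a data-dependent way.

\textit{Informative sample sizes}. Glynn and Heidelberger \cite{GH} study averages of independent replications under a time budget, using exchangeability. Murray \textit{et al.} \cite{Murray} remove the length bias of the final state of a Markov chain. For clustered data with informative sizes, \cite{Hoffman,Williamson} give every cluster the same total weight. The resulting variance involves the mean reciprocal cluster size, which suggests the logarithm found here. That weighting is biased for walks, and it gives no lower bound. Our pairing of an angle with a logarithmic potential is modeled on the classical Dirichlet and Thomson principles for electrical networks \cite{LyonsPeres}.

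\section{Problem Formulation}
\subsection{Communication Graph}
The devices $1,\dots,n$ form a connected undirected graph with a self-loop at every vertex. A loop counts once toward the degree. As in \cite{DFedRW}, a walk $i_0,i_1,\dots$ has a uniform start and follows the Metropolis--Hastings rule. It moves from $i$ to a neighbor $j\ne i$ with probability $1/\max\{\deg i,\deg j\}$, and otherwise stays at $i$. The transition matrix is symmetric, so the walk is stationary and reversible.

\subsection{Learning Objective}
Device $i$ holds a convex differentiable loss $F_i$. The goal is to minimize
\[
f(\w)=\frac1n\sum_{i=1}^nF_i(\w)
\]
over a closed convex set $\mathcal W\subseteq\mathbb R^d$, and $\w^*$ denotes a minimizer. By \emph{quadratic losses} we mean $F_i(\w)=\frac12\|\w-\mathbf y_i\|^2$ with $\mathcal W=\mathbb R^d$. For these, $\w^*=-\nabla f(\mathbf 0)$ and $f(\w)-f(\w^*)=\frac12\|\w-\w^*\|^2$.

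\subsection{Heterogeneities}
The hop from $i_{a-1}$ to $i_a$, including the update at $i_a$, takes time $T_a\in[0,\infty]$. The value $\infty$ represents a lost message. Given the route, these times are independent, and the law of $T_a$ depends only on $(i_{a-1},i_a)$. The timer has length one and starts after the update at $i_0$. Hence the number of completed devices is
\[
L=1+\sup\{a\ge0:T_1+\dots+T_a\le1\}.
\]

\begin{definition}[System heterogeneity]
The \emph{straggling rate} is $\E\min\{1,T_1\}$. Delays are \emph{symmetric} if the hops $i\to j$ and $j\to i$ have the same law for all $i,j$.
\end{definition}

A rate of $1/K$ arises if every hop takes time $1/K$, in which case $L=K+1$. It also arises if hops are instantaneous but lost with probability $1/K$, in which case $\E L=K$. Only an average is constrained, so some links may fail every time.

\begin{definition}[Statistical heterogeneity]
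The losses have \emph{walk variance} at most $\sigma^2$ if, for every $\w\in\mathcal W$, every start $i$, and every finite real sequence $(c_a)$, the gradients $\g_a=\nabla F_{i_a}(\w)$ along the uninterrupted walk satisfy
\begin{equation}\label{var}
\E_i\Big\|\sum_ac_a(\g_a-\nabla f(\w))\Big\|^2\le\sigma^2\sum_ac_a^2.
\end{equation}
\end{definition}

On the complete graph, (\ref{var}) holds whenever $\|\nabla F_i-\nabla f\|\le\sigma$ for all $i$, since the cross terms vanish. On other graphs it follows from mixing.

\begin{lemma}[Mixing bounds the walk variance]\label{lmix}
Suppose that a finite chain $(X_a)$ with stationary law $\mu$ mixes in $\tau$ steps. Let $g$ be a vector-valued function with $\mu(g)=0$ and $\max_x\E_x\sum_{a<\tau}\|g(X_a)\|^2\le\Lambda$. Then $\E_x\|\sum_ac_ag(X_a)\|^2\le9\Lambda\sum_ac_a^2$ for every $x$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

In particular, gradients bounded by $D$, as in \cite{DFedRW}, give $\sigma^2\le36\tau D^2$.

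\subsection{Algorithms and Minimax Error}
Training consists of $R$ rounds with $M$ walks each, so there are $N=MR$ independent walks. For every walk, an \emph{algorithm} receives the labels and the entire loss functions of the completed devices, the times of the completed hops, and the label of the addressee of the unfinished hop. It knows $n$, $K$ and $\sigma$, but neither the edge set nor the delay laws. Its output $\hat\w$ is any randomized function of this information.

This covers every choice of step sizes, local solver, quantizer and aggregation weights that is based on these walks. It does not cover changing the routing or resuming a walk after its timer has expired. The \emph{minimax error} of a class of networks with quadratic losses is
\[
\Risk=\inf_{\text{algorithms}}\ \sup_{\text{networks}}\ \E\|\hat\w-\w^*\|^2.
\]
The supremum ranges over all $n$, and the dimension $d\ge1$ is arbitrary.

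\section{Proposed Aggregation Rules}
\subsection{Arctangent Weights for Symmetric Delays}
Let $K\ge3$ be an integer and $\bar K=\lceil K\ln K\rceil$. We first shorten the walk with a random timer. Draw $U$ uniformly from $(0,1)$ and set
\[
\tilde T_a=\min\{1,T_a+1/\bar K\},\qquad
\tilde L=\min\{k\ge1:\tilde T_1+\dots+\tilde T_k\ge U\}.
\]
Then $\tilde L\le\min\{L,\bar K\}$. The completed hops determine $\tilde L$, because $\tilde L=L$ whenever their modified times sum to less than $U$.

A device with $a$ predecessors and $b$ successors on the shortened walk receives the weight
\[
c(a,b)=\Gamma(a,b)-\Gamma(a-1,b),\qquad
\Gamma(a,b)=\frac4\pi\arctan\frac{a+1}{b+1}.
\]
The walk contributes
\begin{equation}\label{arc}
\hat\g=\sum_{a=0}^{\tilde L-1}c(a,\tilde L-1-a)\,\g_a.
\end{equation}

\begin{lemma}[Arctangent rule]\label{larc}
The weights in (\ref{arc}) are nonnegative and sum to one. If delays are symmetric, then $\E\hat\g=\nabla f(\w)$. If the straggling rate is at most $1/K$ and (\ref{var}) holds, then $\E\|\hat\g-\nabla f(\w)\|^2\le V_K$, where
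\[
V_K=\frac4\pi\cdot\frac{\sigma^2}{K}\big(\ln K+\mathcal O(\ln\ln K)\big)
\]
depends only on $K$ and $\sigma$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Unbiasedness comes from the identity $\Gamma(a,b)+\Gamma(b,a)=2$, which makes the bias of a route cancel against that of its reversal.

Two common sources of asymmetry can be removed with extra information. First, suppose that a hop $i\to j$ consists of a symmetric link delay and a fixed computing time at $j$. If devices report their computing times, we can add the time of $i$ to the recorded time of the hop. Second, the protocol can count a hop as complete only after the token has been echoed over the reverse link. Each change makes the delays symmetric and at most doubles the straggling rate, because $\min\{1,\cdot\}$ is subadditive and the walk is reversible.

\subsection{Short Prefixes for Arbitrary Delays}
Without symmetry, we balance bias against variance. Let $k=\lceil K/(2\sqrt N)\rceil$ and use
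\begin{equation}\label{pre}
\hat\g=\one\{L\ge k\}\cdot\frac1k\sum_{a<k}\g_a.
\end{equation}

\begin{lemma}[Prefix rule]\label{lpre}
Suppose that the straggling rate is at most $1/K$ and that (\ref{var}) holds. Let $\z=\frac1k\sum_{a<k}(\g_a-\nabla f(\w))$. Then
\[
\PP(L<k)\le\frac1{2\sqrt N},\qquad
\E\|\z\|^2\le\frac{\sigma^2}k,\qquad
\big\|\E[\z\one\{L\ge k\}]\big\|^2\le\frac{\sigma^2}{2Nk}.
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

Algorithm \ref{alg} trains with either rule. It aggregates all $M$ walks of a round, whereas the general form of DFedRW aggregates within neighborhoods.

\begin{algorithm}[!h]
\caption{Training with Reweighted Partial Walks}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters}: local step size $\eta\ge0$, global step size $\gamma>0$, initial model $\w^1\in\mathcal W$
\FOR{$r=1,\dots,R$}
\STATE Start $M$ independent walks, each carrying $\w^r$
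\STATE Each completed device takes a projected gradient step of size $\eta$ and stores its gradient
\STATE When the timer expires, form $\hat\g_j$ from the stored gradients of walk $j$ by (\ref{arc}) or (\ref{pre})
\STATE Let $\w^{r+1}$ be the projection of $\w^r-\frac\gamma M\sum_j\hat\g_j$ onto $\mathcal W$
\ENDFOR
\STATE Output $\hat\w=\frac1R\sum_{r=1}^R\w^{r+1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Lower Bounds}
\subsection{Assumptions}
\begin{assumption}\label{a1}
The straggling rate is at most $1/K$, and the walk variance is at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a2}
Delays are symmetric.
\end{assumption}
\begin{assumption}\label{a3}
The set $\mathcal W$ has diameter $B$. On $\mathcal W$, each $\nabla F_i$ is $H$-Lipschitz and has norm at most $D$.
\end{assumption}
Assumption \ref{a3} is used only in Proposition \ref{p1}.

\subsection{Minimax Error of Partial Random Walks}
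\begin{theorem}[Symmetric delays]\label{t1}
For quadratic losses under Assumptions \ref{a1} and \ref{a2},
\[
\Risk=\Big(\frac4\pi+o(1)\Big)\frac{\sigma^2\ln K}{NK}
\]
as $K\to\infty$, uniformly over $N\ge K$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Thus no algorithm reaches the error $\sigma^2/(NK)$ of complete walks. The hard network contains rare groups of devices in which walks end early, with typical lengths spread over almost all scales up to $K$. Each scale adds a share to the error, because these walks are hard to tell from ordinary walks that end early by chance.

\begin{theorem}[Arbitrary delays]\label{t2}
There is an absolute constant $c>0$ such that, for quadratic losses under Assumption \ref{a1} and all $N\ge K\ge100$,
\[
\frac{c\,\sigma^2}{N+K\sqrt N}\le\Risk\le\frac{33\,\sigma^2}{N+K\sqrt N}.
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

For $N\ge K^2$, the errors in the two theorems differ by a factor of order $K/\ln K$. Both lower bounds use graphs that are hidden from the algorithm and may mix slowly. The next theorem shows that neither feature is needed when $N$ is large.

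\begin{theorem}[Complete graph]\label{t3}
Fix $\epsilon\in(0,1)$. Consider quadratic losses with walk variance at most $\sigma^2$ on complete graphs. Let every hop be either instantaneous or lost, with the loss probability of every link in $[(1-\epsilon)/K,\,1/K]$.
\begin{enumerate}
\item Under Assumption \ref{a2}, both $\liminf_{N\to\infty}N\Risk$ and $\limsup_{N\to\infty}N\Risk$ equal $(\frac4\pi+o(1))\sigma^2\frac{\ln K}K$ as $K\to\infty$.
\item Without Assumption \ref{a2}, $\lim_{N\to\infty}N\Risk=\sigma^2$ for every $K\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

The value $\sigma^2$ in the second part is attained by using only the first device of each walk. An arbitrarily small unknown asymmetry therefore removes the whole asymptotic worst-case benefit of walking.

\begin{proposition}[Convex losses]\label{p1}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $N\ge K\ge K_0$ for a large absolute constant $K_0$. With a suitable $\gamma$, Algorithm \ref{alg} satisfies
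\[
\E f(\hat\w)-f(\w^*)\le C\Big(\frac{HB^2}R+\eta BHD\bar K\Big)+
\begin{cases}
CB\sigma\sqrt{\dfrac{\ln K}{NK}}&\text{with (\ref{arc}), under Assumption \ref{a2}},\\[3mm]
\dfrac{CB(\sigma+D)}{\sqrt{N+K\sqrt N}}&\text{with (\ref{pre})}.
\end{cases}
\]
Conversely, let $\mathcal W$ be a ball and $D\ge\sigma$. Already for linear losses, every algorithm has worst-case expected excess loss at least $cB\sigma\sqrt{\ln K/(NK)}$ under Assumption \ref{a2}, and at least $cB\sigma/\sqrt{N+K\sqrt N}$ without it. The constants are absolute.
\end{proposition}
\begin{proof}See Appendix D.\end{proof}

Linear losses belong to the convex class of \cite{DFedRW}. These lower bounds therefore limit every guarantee that is uniform in $n$ for a method that learns from such partial walks.

\section{A Numerical Example}
The following values are exact. Take the complete graph on three devices. Hops between devices 1 and 2 are lost, and all other hops take time $\frac12$. Delays are symmetric and $L\le3$. By starting device, the probabilities of completing zero, one and two hops are at least
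\[
u_0=(1,1,1),\qquad u_1=(\tfrac23,\tfrac23,1),\qquad u_2=(\tfrac59,\tfrac59,\tfrac79),
\]
in the precise sense that $u_a(i)=\PP_i(L>a)$. Reversibility gives $\PP(i_a=i,\,L>a+b)=\frac13u_a(i)u_b(i)$ for $a+b\le2$.

Table \ref{tab2} lists the resulting expected weight of each device. Its last column is the zero of the expected update for quadratic losses with $(y_1,y_2,y_3)=(0,0,1)$, where $w^*=1/3$. To first order in the step size, the second row describes averaging the end points of partial walks. Keeping partial walks reduces the bias here, and normalizing them reduces it further, but neither removes it.

\begin{table}[!h]
\centering
\caption{Effective Objectives on Three Devices}\label{tab2}
\begin{tabular}{llll}
\toprule
Rule & Weights, up to a factor & Ratio & Zero of the expected update\\
\midrule
Keep only walks with $L=3$ & $2u_2+u_1^2$ & $14:14:23$ & $23/51$\\
Sum the completed gradients & $1+u_1+u_2$ & $4:4:5$ & $5/13$\\
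Average them, as in \cite{FedNova} & $1+(u_2-u_1^2)/6$ & $55:55:52$ & $26/81$\\
Arctangent rule (Lemma \ref{larc}) & $1$ & $1:1:1$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For quadratic losses in a large unknown network, $N\ge K$ partial walks are worth $(\frac\pi4+o(1))NK/\ln K$ samples when delays are symmetric, and $\Theta(N+K\sqrt N)$ samples otherwise. Three questions remain open. 1) We let the number of devices grow without bound, and do not describe the transition to networks in which devices are revisited often. 2) The proof of the first part of Theorem \ref{t3} gives no bound on how large $N$ must be. 3) Our upper bounds for general convex losses need smoothness and aggregation of all walks in a round, and we do not claim that the term $HB^2/R$ is optimal.

\appendices
\section{Proof of Theorem \ref{t1}: Symmetric Delays}
\subsection{Key Lemmas}
All lower bounds use the following construction. A \emph{type model} has a finite set of types and an irreducible transition matrix $P$ with positive diagonal, reversible with respect to a law $\mu$. Both $P$ and $\mu$ are rational. It also has a matrix $Q$ with $0\le Q\le P$ entrywise and $Q\ne P$, and a function $h$ with $|h|\le\frac12$.

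The types $X_0,X_1,\dots$ form a stationary chain with matrix $P$. A hop $x\to x'$ is instantaneous with probability $Q(x,x')/P(x,x')$ and is lost otherwise. Thus $L$ has a geometric tail, and the straggling rate is $1-\mu(Q\one)$. Given the types, and independently of the losses of hops, each visit shows an independent sign $Y_a\in\{\pm1\}$ with mean $\delta h(X_a)$. The parameter $\delta\in[-1,1]$ is unknown. Only $(L;Y_0,\dots,Y_{L-1})$ is observed. Its law and its Fisher information are
\begin{equation}\label{lik}
p_\delta(k,y)=2^{-k}\,\E\Big[\one\{L=k\}\prod_{a<k}(1+\delta h(X_a)y_a)\Big],\qquad
I(\delta)=\sum_{k,y}\frac{(\partial_\delta p_\delta(k,y))^2}{p_\delta(k,y)}.
\end{equation}
We call the model \emph{symmetric} if $\mu(x)Q(x,x')=\mu(x')Q(x',x)$ for all $x,x'$.

\begin{lemma}[From types to networks]\label{lred}
Suppose that $P$ mixes in $\tau$ steps, that $\max_x\E_x\sum_{a<\tau}h(X_a)^2\le\Lambda$, and that $I(\delta)\le I$ on $[-1,1]$. Put
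\begin{equation}\label{rho}
\varrho=\frac{\sigma^2}{(1+7\sqrt\Lambda)^2}\cdot\frac{\mu(h)^2}{NI+\pi^2}.
\end{equation}
Consider networks on regular graphs that have walk variance at most $\sigma^2$, and the straggling rate and link loss probabilities of the model. On these networks, $\Risk\ge\varrho$. For linear losses with gradients bounded by $\sigma$ on a ball of diameter $B$, the minimax excess loss is at least $B\sqrt\varrho/8$. The networks may be taken to have symmetric delays if the model is symmetric, and to be complete if every row of $P$ equals $\mu$.
\end{lemma}

For $A\subseteq\{0,\dots,k-1\}$, write $m_{k,A}=\E[\one\{L=k\}\prod_{a\in A}h(X_a)]$.

\begin{lemma}[Information bound]\label{linf}
Suppose that a type $0$ has $h(0)=0$, $Q(0,0)=q\in(0,1)$ and $Q(0,x)=0$ for $x\ne0$. With $b_k=\mu(0)(1-q)q^{k-1}$,
\begin{equation}\label{inf}
I(\delta)\le\sum_{k\ge1}\frac1{b_k}\sum_{A}|A|^2m_{k,A}^2\qquad(|\delta|\le1).
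\end{equation}
\end{lemma}

In a symmetric model, reversing the first $a$ hops gives
\begin{equation}\label{S}
S(a,b):=\E[h(X_a)\one\{L>a+b\}]=\mu\big(h\cdot Q^a\one\cdot Q^b\one\big).
\end{equation}
Hence $\mu(h)=S(0,0)$ and $m_{a+b+1,\{a\}}=S(a,b)-S(a,b+1)$. We therefore look for an $S$ with a large value at the origin and a small energy
\[
\mathcal E(S)=\sum_{a,b\ge0}e^{2(a+b)/K}\big(S(a,b)-S(a,b+1)\big)^2.
\]
The next lemma builds an approximation to the logarithmic potential of the plane out of decaying exponentials. From now on,
\[
\lambda=\ln K,\qquad\nu_-=\lambda/K,\qquad\nu_+=\lambda^{-5}.
\]

\begin{lemma}[Logarithmic potential]\label{lpot}
For every $\varepsilon>0$ there are finitely many $t_j\in[0,\frac12]$ and real $\alpha_j$, independent of $K$, such that
\[
\Psi(a,b)=\sum_j\alpha_je^{-a-b}\cosh(t_j(b-a)),\qquad
S_*(a,b)=\int_{\nu_-}^{\nu_+}\Psi(\nu a,\nu b)\frac{d\nu}\nu
\]
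satisfy $S_*(0,0)=(1-o(1))\lambda$ and $\mathcal E(S_*)\le(\frac\pi4+\varepsilon+o(1))\lambda$ as $K\to\infty$.
\end{lemma}

\subsection{Completing the Proof of Theorem \ref{t1}}
For the upper bound, average $-\hat\g$ from (\ref{arc}) at $\w=\mathbf 0$ over the $N$ walks. By Lemma \ref{larc}, the error is at most $V_K/N$.

For the lower bound, fix $\varepsilon$ and take $t_j,\alpha_j$ from Lemma \ref{lpot}. In this subsection $K$ is large, and constants may depend on $\varepsilon$.

\textit{Step 1: three types produce one term of $\Psi$.} Let
\[
O=\begin{pmatrix}3/5&4/5&0\\4/5&-3/5&0\\0&0&1\end{pmatrix},\qquad
G_t=\mathrm{Id}-tO\quad(0\le t\le\tfrac12).
\]
Then $O^2=\mathrm{Id}$, and the row sums of $O$ are $(\rho_1,\rho_2,\rho_3)=(\frac75,\frac15,1)$. The matrix $G_t$ is symmetric, with nonpositive off-diagonal entries and row sums in $[0.3,1]$. So $e^{-aG_t}$ is symmetric and entrywise nonnegative for $a\ge0$, and its row sums lie in $[e^{-a},e^{-0.3a}]$. These row sums are
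\[
u_l(a)=e^{-a}(\cosh ta+\rho_l\sinh ta),\qquad l=1,2,3.
\]
The numbers $(\kappa_1,\kappa_2,\kappa_3)=(-\frac53,\frac5{12},\frac94)$ satisfy $\sum\kappa_l=1$, $\sum\kappa_l\rho_l=0$ and $\sum\kappa_l\rho_l^2=-1$. Therefore
\begin{equation}\label{gad}
\sum_l\kappa_lu_l(a)u_l(b)=e^{-a-b}\cosh(t(b-a)).
\end{equation}

\textit{Step 2: the model.} Replace the measure $d\nu/\nu$ on $[\nu_-,\nu_+]$ by a finite Riemann sum with positive weights $\omega(\nu)$. Since $|\Psi(\nu a,\nu b)|\le Ce^{-\nu_-(a+b)/2}$ and $\nu_->2/K$, dominated convergence applies to $\mathcal E$ for fixed $K$. For a fine enough mesh, $S_\omega(a,b)=\sum_\nu\omega(\nu)\Psi(\nu a,\nu b)$ therefore obeys both conclusions of Lemma \ref{lpot}, and
\[
\sum\omega(\nu)=\mathcal O(\lambda),\qquad
\sum\frac{\omega(\nu)}\nu=\mathcal O(K/\lambda),\qquad
\sum\omega(\nu)\sqrt\nu=\mathcal O(\sqrt{\nu_+}).
\]

The types are $0$ and the triples $(j,\nu,l)$. For fixed $(j,\nu)$, the three triples form a \emph{cell}. Set
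\[
\mu(j,\nu,l)=\frac{\omega(\nu)}{K\lambda^2\nu},\qquad
h(j,\nu,l)=\alpha_j\kappa_l\lambda^2\nu,\qquad h(0)=0,
\]
after perturbing the weights slightly to make these masses rational. Type $0$ has the remaining mass $1-\mathcal O(\lambda^{-3})$, and $|h|=\mathcal O(\lambda^{-3})$.

Let $Q$ be block diagonal, with block $e^{-\nu G_{t_j}}$ on cell $(j,\nu)$ and with $Q(0,0)=q=1-(1-\lambda^{-1/2})/K$. Masses are equal within a cell, so the model is symmetric. The sum of $\mu(x)\nu$ over all cell types is $\mathcal O(1/(K\lambda))$. The straggling rate is thus at most $1-q+\mathcal O(1/(K\lambda))\le1/K$.

On each cell, choose a symmetric rational block $P\ge Q$ with row sums in $[1-\nu,1-\nu/5]$. Send the remaining probability to type $0$, and set $P(0,x)=\mu(x)P(x,0)/\mu(0)$. Then $P(0,0)=1-\mathcal O(1/(K\lambda))\ge q$, so this is a type model. By (\ref{S}) and (\ref{gad}), $S=S_\omega/K$. In particular,
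\[
\mu(h)=(1-o(1))\lambda/K.
\]

\textit{Step 3: the parameter $\Lambda$.} Every row of $P$ gives probability at least $\nu_-/5$ to type $0$. Hence $P$ mixes in $K$ steps. A chain started in cell $(j,\nu)$ stays there until it reaches $0$, which takes at most $5/\nu$ steps in expectation. This period contributes $\mathcal O(\lambda^4\nu)=\mathcal O(1/\lambda)$ to $\E_x\sum_{a<K}h(X_a)^2$. By stationarity, the rest contributes at most
\[
\E_0\sum_{a<K}h(X_a)^2\le\frac{K\mu(h^2)}{\mu(0)}=\mathcal O(\lambda^2\nu_+).
\]
So we may take $\Lambda=\mathcal O(1/\lambda)$.

\textit{Step 4: the information.} In (\ref{inf}), $b_k\ge(1-o(1))K^{-1}e^{-2(k-1)/K}$ uniformly in $k$. The sets with $|A|=1$ therefore contribute at most
\[
(1+o(1))K\mathcal E(S)\le\big(\tfrac\pi4+\varepsilon+o(1)\big)\lambda/K.
\]

Let $I_2$ be the contribution of the larger sets. A walk started in cell $(j,\nu)$ remains there until a hop is lost, and it has $L=k$ with probability at most $\nu e^{-0.3\nu(k-1)}$. Hence, for nonempty $A$,
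\[
|m_{k,A}|\le\frac C{K\lambda^2}\sum_\nu\omega(\nu)e^{-0.3\nu k}(C\lambda^2\nu)^{|A|}.
\]
Put $z=k(C\lambda^2\nu)^2$. There are at most $k^r/r!$ sets of size $r$, and $\sum_{r\ge2}r^2z^r/r!\le2z^2e^z$. Both $z$ and $2k/K$ are $\mathcal O(\nu k/\lambda)$. Minkowski's inequality in the sum over $\nu$ gives
\begin{align*}
\sqrt{I_2}&\le\frac C{K\lambda^2}\sum_\nu\omega(\nu)\Big(K\lambda^8\nu^4\sum_kk^2e^{-\nu k/2}\Big)^{1/2}\\
&\le\frac{C\lambda^2}{\sqrt K}\sum_\nu\omega(\nu)\sqrt\nu=\mathcal O\big((K\lambda)^{-1/2}\big).
\end{align*}
So we may take $I=(\frac\pi4+\varepsilon+o(1))\lambda/K$.

For $N\ge K$ we have $NI\to\infty$ uniformly. Lemma \ref{lred} now yields
\begin{equation}\label{rho1}
\Risk\ge\varrho=\frac{1-o(1)}{\pi/4+\varepsilon}\cdot\frac{\sigma^2\lambda}{NK}.
\end{equation}
Since $\varepsilon$ is arbitrary, the theorem follows.\qed

\subsection{Deferred Proofs of Key Lemmas}
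\begin{proof}[Proof of Lemma \ref{lmix}]
Let $Z_r$ be the part of the sum with $r\tau\le a<(r+1)\tau$, and let $C_r^2$ be the sum of $c_a^2$ over that block. By Cauchy--Schwarz, $\E[\|Z_r\|^2\mid X_{r\tau}]\le\Lambda C_r^2$. The function $x\mapsto\E[Z_r\mid X_{r\tau}=x]$ thus has norm at most $\sqrt\Lambda C_r$, and its mean under $\mu$ is zero.

After $s\tau$ steps, the total variation distance to $\mu$ is at most $2^{-s}$ \cite[Ch.~4]{LevinPeres}. Conditioning on the path up to time $(r+1)\tau$ therefore gives
\[
|\E_x\langle Z_r,Z_{r+s}\rangle|\le2^{2-s}\Lambda C_rC_{r+s}\qquad(s\ge1).
\]
Since $\sum_rC_rC_{r+s}\le\sum_rC_r^2$, the total is at most $(1+2\cdot4)\Lambda\sum_rC_r^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{larc}]
The function $\Gamma$ increases in $a$, and it satisfies $\Gamma(-1,b)=0$ and $\Gamma(a,b)+\Gamma(b,a)=2$ for $a,b\ge0$. So $c(a,b)\ge0$, and $\Gamma$ sums to $k$ over the diagonal $a+b=k-1$. The weights on that diagonal therefore sum to $k-(k-1)=1$.

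For unbiasedness, integrate over $U$ to obtain
\[
\mathbf s(a,b):=\E[\g_a\one\{\tilde L>a+b\}]
=\E\big[\g_a\max\{0,1-\tilde T_1-\dots-\tilde T_{a+b}\}\big].
\]
With symmetric delays, reversing $i_0,\dots,i_{a+b}$ together with the hop times preserves their joint law. Hence $\mathbf s(a,b)=\mathbf s(b,a)$. The mixed difference
\[
\mathbf d(a,b)=\mathbf s(a,b)-\mathbf s(a,b+1)-\mathbf s(a+1,b)+\mathbf s(a+1,b+1)
\]
is then symmetric too, and both arrays vanish for $a+b\ge\bar K$. Summation by parts in $a$ gives
\begin{align*}
\E\hat\g&=\sum_{a,b}c(a,b)\big(\mathbf s(a,b)-\mathbf s(a,b+1)\big)
=\sum_{a,b}\Gamma(a,b)\mathbf d(a,b)\\
&=\sum_{a,b}\frac{\Gamma(a,b)+\Gamma(b,a)}2\,\mathbf d(a,b)
=\mathbf s(0,0)=\nabla f(\w).
\end{align*}

For the variance, let $\z_k=\sum_{a<k}c(a,k-1-a)(\g_a-\nabla f(\w))$ and $v_k=\sum_{a<k}c(a,k-1-a)^2$. Given the route and the times, the event $\tilde L=k$ has probability at most $\tilde T_k$. Given $i_{k-1}$, the sequence $i_{k-1},\dots,i_0$ is a walk started at $i_{k-1}$, and it is independent of $\tilde T_k$. By (\ref{var}),
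\[
\E\|\hat\g-\nabla f(\w)\|^2\le\sum_{k\le\bar K}\E[\|\z_k\|^2\tilde T_k]
\le\sigma^2\Big(\frac1K+\frac1{\bar K}\Big)\sum_{k\le\bar K}v_k=:V_K.
\]
Uniformly in $a<k$,
\[
c(a,k-1-a)=\frac4\pi\int_a^{a+1}\frac{(k-a)\,dx}{x^2+(k-a)^2}
=\frac4\pi\cdot\frac{k-a}{a^2+(k-a)^2}+\mathcal O(k^{-2}).
\]
The substitution $\theta\mapsto1-\theta$ shows that
\begin{equation}\label{pi4}
\int_0^1\frac{\theta^2\,d\theta}{(\theta^2+(1-\theta)^2)^2}
=\frac12\int_0^1\frac{d\theta}{\theta^2+(1-\theta)^2}=\frac\pi4.
\end{equation}
Comparing $v_k$ with this integral gives $v_k=\frac4{\pi k}+\mathcal O(k^{-2})$, and the formula for $V_K$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lred}]
Put $\varsigma=\sigma/(1+7\sqrt\Lambda)$. A device with sign $y$ will hold the loss $\frac12(w-\varsigma y)^2$, or the linear loss $\varsigma yw$. In higher dimensions we use the first coordinate.

\textit{Bounds in the type model.} The van Trees inequality \cite{GillLevit}, with prior density $\cos^2(\pi\delta/2)$ on $[-1,1]$, states that every estimator of $\delta$ from $N$ independent observations has average squared error at least $1/(NI+\pi^2)$. It applies because $p_\delta(k,y)$ is a polynomial in $\delta$ and the score has mean zero. So estimating $\varsigma\delta\mu(h)$ incurs squared error at least $\varrho$.

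For linear losses, let $\delta_0=\frac12(NI+\pi^2)^{-1/2}$. Cauchy--Schwarz gives $\sum(\sqrt{p_{\delta_0}}-\sqrt{p_{-\delta_0}})^2\le\delta_0^2I$. This squared Hellinger distance is subadditive over independent observations, and it bounds the square of the total variation distance. The two laws of the $N$ observations are therefore within total variation $\frac12$. At every $w\in[-B/2,B/2]$, the excess losses under $\pm\delta_0$ sum to $B\varsigma\delta_0|\mu(h)|=B\sqrt\varrho/2$. One of the two expected excess losses is thus at least $B\sqrt\varrho/8$.

\textit{Finite networks.} Fix an integer $s$, and round $\delta h$ toward zero to a function $u$ with values in $\frac1s\mathbb Z$. Only finitely many functions $u$ arise. For each of them, form classes $(x,y)$ of $n\mu(x)(1+yu(x))/2$ devices. Give every device in class $(x,y)$ exactly
\[
\Delta P(x,x')(1+y'u(x'))/2
\]
neighbors in class $(x',y')$, counting its self-loop. Reversibility makes the edge counts between two classes agree.

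Let $n/\Delta$ be a fixed integer that is at least $\max P(x,x')/\mu(x')$, and let $\Delta$ be large and such that all class sizes and neighbor counts are even integers. Biregular bipartite graphs between classes, and connected circulant graphs within classes, then give a connected $\Delta$-regular graph. The same $n$ and $\Delta$ serve for every $u$. If all rows of $P$ equal $\mu$, take $\Delta=n$, which gives the complete graph. Assign link loss probabilities according to types, and label the devices by a uniformly random permutation.

Along a walk in this network, the types, signs and lost hops follow exactly the type model with sign means $u$. The average sign is $\mu(u)$. To check (\ref{var}), write
\[
Y_a-\mu(u)=(Y_a-u(X_a))+(u(X_a)-\mu(u)).
\]
From any starting device, the first terms are orthogonal in $L^2$ and bounded by $1+\sqrt\Lambda$. Since $|u|\le|h|$ and $\tau\mu(h^2)\le\Lambda$, Lemma \ref{lmix} applies to the second terms with $4\Lambda$ in place of $\Lambda$. The signs thus have walk variance at most $(1+7\sqrt\Lambda)^2$, and the losses have walk variance at most $\sigma^2$.

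\textit{Transfer of the bounds.} Each step reaches any given device with probability at most $1/\Delta$, and the law of the total length of the walks does not depend on $\Delta$. So the probability that some device appears twice, addressees included, tends to zero as $\Delta\to\infty$. Given any routes without a repetition, the labels are a uniformly random sequence of distinct elements. Rounding changes the law of the observations by at most $N\E L/s$ in total variation, and it changes the average sign by at most $1/s$.

The input of an algorithm can therefore be simulated from $N$ observations of the type model, without knowing $\delta$, by adding random distinct labels. The error in total variation vanishes uniformly in $\delta$ as $\Delta\to\infty$ and then $s\to\infty$. In the quadratic case we may clip the output to $[-\varsigma,\varsigma]$, so both error criteria are bounded. Both lower bounds thus pass to networks.
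\end{proof}

\begin{proof}[Proof of Lemma \ref{linf}]
Walks that start at type $0$ give $p_\delta(k,y)\ge2^{-k}b_k$. Expanding (\ref{lik}) gives
\[
\partial_\delta p_\delta(k,y)=2^{-k}\sum_{A\ne\emptyset}|A|\delta^{|A|-1}m_{k,A}\prod_{a\in A}y_a.
\]
The products $\prod_{a\in A}y_a$ are orthonormal under the uniform law on $\{\pm1\}^k$, which proves (\ref{inf}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lpot}]
The functions $x\mapsto1/(1-t^2x)$, $0<t\le\frac12$, span a dense subspace of $C[0,1]$. Indeed, expanding in $t^2$ shows that a signed measure annihilating all of them has all moments equal to zero. For $\varepsilon'\in(0,1)$ we can thus choose $t_j,\alpha_j$ with
\[
\Big|\sum_j\frac{\alpha_jt_j^2}{1-t_j^2z^2}+\frac1{1+z^2}\Big|\le\frac{\varepsilon'}2\qquad(|z|\le1).
\]
Add a term with $t_j=0$ so that $\sum_j\alpha_j=1$. Then $S_*(0,0)=\ln(\nu_+/\nu_-)=\lambda-6\ln\lambda$.

Put $x_{j,\pm}=(1\mp t_j)a+(1\pm t_j)b$ and $k=a+b$, so that $k/2\le x_{j,\pm}\le3k/2$. For real $a,b\ge0$ with $k>0$,
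\[
-\partial_bS_*(a,b)=\sum_{j,\pm}\frac{\alpha_j(1\pm t_j)}{2x_{j,\pm}}\big(e^{-\nu_-x_{j,\pm}}-e^{-\nu_+x_{j,\pm}}\big).
\]
Let $\Phi(a,b)$ be the same sum with the last factor replaced by one. With constants depending on $\varepsilon'$,
\begin{equation}\label{der}
|\partial_bS_*|\le C\min\Big\{\nu_+,\frac{e^{-\nu_-k/2}}k\Big\},\qquad
|\partial_bS_*+\Phi|\le C\Big(\nu_-+\frac{e^{-\nu_+k/2}}k\Big).
\end{equation}
For $z=(b-a)/k$, direct calculation gives
\[
k\Phi(a,b)=1-z(1-z)\sum_j\frac{\alpha_jt_j^2}{1-t_j^2z^2},\qquad
\frac{kb}{a^2+b^2}=1+\frac{z(1-z)}{1+z^2}.
\]
Hence $|\Phi(a,b)-b/(a^2+b^2)|\le\varepsilon'/k$.

Now write each difference in $\mathcal E(S_*)$ as an integral of $\partial_bS_*$ over $[b,b+1]$, and group the terms by the integer $k=a+b$. By the first bound in (\ref{der}), the groups with $k<1/\nu_+$ or $k>1/\nu_-$ contribute $\mathcal O(1)$ in total. In the remaining range $e^{2k/K}\le e^{2/\lambda}$, and, with $\theta=b/k$,
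\[
\Big|k\big(S_*(a,b)-S_*(a,b+1)\big)-\frac\theta{\theta^2+(1-\theta)^2}\Big|\le\varepsilon'+Ce_k,
\]
where $e_k=1/k+\nu_-k+e^{-\nu_+k/2}\le3$. By (\ref{pi4}), group $k$ contributes at most $e^{2/\lambda}(\frac\pi4+C_0\varepsilon'+Ce_k)/k$, with an absolute constant $C_0$. Over this range, $\sum e_k/k=\mathcal O(1)$ and $\sum1/k\le\lambda$. Taking $C_0\varepsilon'\le\varepsilon$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t2}: Arbitrary Delays}
\begin{proof}[Proof of Lemma \ref{lpre}]
We have $\one\{L<k\}\le\sum_{a=1}^{k-1}\min\{1,T_a\}$, and the right side has mean at most $(k-1)/K\le1/(2\sqrt N)$. This proves the first claim. The second follows from (\ref{var}).

Given $(i_{a-1},i_a,T_a)$, the sequences $i_{a-1},\dots,i_0$ and $i_a,\dots,i_{k-1}$ are walks from their first devices. By (\ref{var}), the conditional mean of $\|\z\|$ is at most $\sigma(\sqrt a+\sqrt{k-a})/k\le\sigma\sqrt{2/k}$. Since $\E\z=\mathbf 0$,
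\[
\big\|\E[\z\one\{L\ge k\}]\big\|\le\sum_{a=1}^{k-1}\E\big[\|\z\|\min\{1,T_a\}\big]\le\frac{\sigma\sqrt{2/k}}{2\sqrt N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\textit{Upper bound.} Call a walk long if $L\ge k$. Estimate $\nabla f(\mathbf 0)$ by averaging (\ref{pre}) over the $N'$ long walks. If $N'=0$, use the first gradient of the first walk.

A walk is long with probability at least $\frac12$. Given that it is long, Lemma \ref{lpre} bounds the squared norm of the mean of $\z$ by $2\sigma^2/(Nk)$, and its second moment by $2\sigma^2/k$. For the binomial variable $N'$,
\[
\E[\one\{N'\ge1\}/N']\le2\E[1/(N'+1)]\le4/N.
\]
So the event $N'\ge1$ contributes at most $10\sigma^2/(Nk)$ to the error. The event $N'=0$ contributes at most $\sigma^2(2\sqrt N)^{1-N}\le\sigma^2/(Nk)$, because $k\le\sqrt N$. Finally, $3Nk\ge N+K\sqrt N$.

\textit{Lower bound.} Let $\ell=1+\lceil K/\sqrt N\rceil$, so that $2\le\ell\le K/8$. Take two types with
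\[
P(0,1)=\frac1K,\qquad P(1,0)=\frac1\ell,\qquad h(0)=0,\qquad h(1)=\frac1{2\sqrt\ell}.
\]
Then $\mu(1)=\ell/(K+\ell)\ge1/(2\sqrt N)$ and $\mu(0)\ge\frac12$. Let $Q=P$, except that $Q(0,1)=0$. Walks can thus leave type $1$ but cannot enter it. The straggling rate is at most $1/K$. The chain mixes in $2\ell$ steps, so we may take $\Lambda=\frac12$.

Apply Lemma \ref{linf} with $q=1-1/K\ge e^{-1/(4\ell)}$. Suppose that the largest element of $A$ is $j$. Only walks that begin with $s>j$ visits to type $1$ contribute to $m_{k,A}$, so
\[
m_{k,A}=\mu(1)h(1)^{|A|}\sum_{j<s<k}\frac1\ell\Big(1-\frac1\ell\Big)^{s-1}q^{k-s-1}(1-q)
\le C\mu(1)h(1)^{|A|}\,b_k\,e^{-3j/(4\ell)}.
\]
Since $(r+1)^2\le4^r$ for all integers $r\ge0$,
\[
\sum_{A:\max A=j}|A|^2h(1)^{2|A|}\le h(1)^2\big(1+4h(1)^2\big)^j\le\frac{e^{j/\ell}}{4\ell}.
\]
As $\sum_kb_k\le1$, the bound (\ref{inf}) becomes
\[
I(\delta)\le\frac{C\mu(1)^2}\ell\sum_{j\ge0}e^{-j/(2\ell)}\le C\mu(1)^2.
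\]
We have $\mu(h)^2=\mu(1)^2/(4\ell)$ and $N\mu(1)^2\ge\frac14$. Lemma \ref{lred} therefore gives
\begin{equation}\label{rho2}
\Risk\ge\varrho\ge\frac{c\sigma^2}{N\ell}\ge\frac{c\sigma^2}{2N+K\sqrt N},
\end{equation}
which proves the lower bound.
\end{proof}

\section{Proof of Theorem \ref{t3}: The Complete Graph}
The upper bounds follow from Lemma \ref{larc} in the first part, and from averaging the first gradients in the second. For the lower bounds, fix $0<\varepsilon\le\epsilon/2$ and put $q=1-(1-\varepsilon)/K$. We use type models in which $\mu$ is uniform and every row of $P$ equals $\mu$. Thus $\tau=1$ and $\Lambda=\max h^2$. A success probability within $\varepsilon/K$ of $q$ corresponds to a loss probability in the required interval.

In such a model, for any real function $h$ with $\mu(h)\ne0$,
\begin{equation}\label{loc}
\liminf_{N\to\infty}N\Risk\ge\frac{\sigma^2\mu(h)^2}{I(0)}.
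\end{equation}
To see this, put $h_*=\max|h|$. For small $|\delta|$, the terms of $I(\delta)$ with length $k$ sum to at most
\[
\PP(L=k)\,k^2h_*^2\Big(\frac{(1+|\delta|h_*)^2}{1-|\delta|h_*}\Big)^k.
\]
Since $L$ has a geometric tail, dominated convergence shows that $I$ is continuous at $0$. Replacing $h$ by $\theta h$ replaces $I(\delta)$ by $\theta^2I(\theta\delta)$. Apply Lemma \ref{lred} to $\theta h$, let $N\to\infty$, and then let $\theta\to0$. This proves (\ref{loc}).

\begin{proof}[Proof of the first part]
Let $q_0=q$ and $q_j=\varepsilon2^{-j-1}/K$ for $j\ge1$. The sequences $(q_j^a)_{a\ge0}$, $j\ge1$, span a dense subspace of $\ell^2$ with weights $e^{2a/K}$. Indeed, if $v$ is orthogonal to all of them, then $\sum_av_ae^{2a/K}z^a$ is analytic near zero and its zeros accumulate there, so $v=0$.

For large $K$, the symmetric array $S_*$ of Lemma \ref{lpot} is square summable with weights $e^{2(a+b)/K}$. Both $\mathcal E(S)$ and $S(0,0)$ are continuous in that norm. Taking tensor products and symmetrizing, we obtain an integer $J$ and a symmetric matrix $(s_{jl})$ such that
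\[
S(a,b)=\sum_{j,l=1}^Js_{jl}q_j^aq_l^b\qquad\text{satisfies}\qquad
\frac{S(0,0)^2}{\mathcal E(S)}\ge\frac{(1-o(1))\lambda}{\pi/4+\varepsilon}.
\]

We realize this $S$ on the types $x\in\{-1,0,1\}^J$. The functions $e_0=1$ and $e_j(x)=\sqrt{3/2}\,x_j$ are orthonormal under $\mu$. Their products $e_je_l$, $j\le l$, are linearly independent, since they are multiples of distinct monomials of degree at most two. Rotate $e_0,\dots,e_J$ slightly to an orthonormal system $\phi_0,\dots,\phi_J$ such that all $\beta_j=\mu(\phi_j)$ are nonzero and $\beta_0^2\ge1-\varepsilon$. The products $\phi_j\phi_l$, $j\le l$, remain linearly independent. Set
\[
Q(x,x')=\mu(x')\sum_{j=0}^Jq_j\phi_j(x)\phi_j(x').
\]
Without the rotation, the sum is within $3\varepsilon/(4K)$ of $q$. For a small enough rotation it is within $\varepsilon/K$ of $q$. So the model is symmetric and has admissible loss probabilities.

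We have $Q^a\one=\sum_j\beta_jq_j^a\phi_j$. By linear independence, there is an $h$ such that $\beta_j\beta_l\mu(h\phi_j\phi_l)$ equals $s_{jl}$ for $j,l\ge1$ and vanishes if $j=0$ or $l=0$. For this $h$, the array (\ref{S}) is the chosen $S$. Moreover,
\[
\PP(L=k)=\sum_j\beta_j^2(1-q_j)q_j^{k-1}\ge\frac{(1-\varepsilon)^2}Ke^{-2(k-1)/K}.
\]
At $\delta=0$ the signs are independent and fair, so
\[
I(0)=\sum_{a,b}\frac{(S(a,b)-S(a,b+1))^2}{\PP(L=a+b+1)}\le\frac{K\mathcal E(S)}{(1-\varepsilon)^2}.
\]
Insert this bound and $\mu(h)=S(0,0)$ into (\ref{loc}). The claim follows because $\varepsilon$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of the second part]
Take the types $x=\pm1$, and let a hop into type $x'$ succeed with probability $q+\varepsilon x'/K$. The length $L$ is independent of $X_0$. Given $L$ and $X_0$, the types $X_1,\dots,X_{L-1}$ are independent with mean $r=\varepsilon/(qK)$.

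Let $h(x)=r-x$. Then all signs after the first are independent and fair, whatever the value of $\delta$. The first sign has mean $\delta r$. Thus $I(0)=r^2=\mu(h)^2$, and (\ref{loc}) gives the claim.
\end{proof}

\section{Proof of Proposition \ref{p1}: Convex Losses}
\begin{proof}
The lower bounds are the second conclusion of Lemma \ref{lred}, with $\varrho$ from (\ref{rho1}) and (\ref{rho2}).

For the upper bounds we use the standard analysis of projected SGD on smooth functions, as in \cite{Lan}. Every gradient that receives a weight is evaluated within distance $\eta D\bar K$ of $\w^r$. The weights of a walk are nonnegative and sum to at most one. So the local steps change $\hat\g_j$ by at most $\eta HD\bar K$, and we can write
\[
\frac1M\sum_j\hat\g_j=s\nabla f(\w^r)+\boldsymbol\xi_r+\mathbf e_r,\qquad
\|\mathbf e_r\|\le b+\eta HD\bar K.
\]
Here $\boldsymbol\xi_r$ has conditional mean zero and $\E\|\boldsymbol\xi_r\|^2\le V/M$.

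For (\ref{arc}), Lemma \ref{larc} gives $s=1$, $b=0$ and $V=V_K$. For (\ref{pre}), Lemma \ref{lpre} gives $s=\PP(L\ge k)\ge\frac12$ and $b=\sigma/\sqrt{2Nk}$. The variance of one walk is at most $2\sigma^2/k+2(1-s)D^2$. Since $k\le\sqrt N$, we may take $V=2(\sigma^2+D^2)/k$.

Choose $1/\gamma=H+1/\beta$ with $\beta=B\sqrt{M/(VR)}$. The function $sf$ is convex and $H$-smooth, so
\[
s\big(f(\w^{r+1})-f(\w^*)\big)\le\langle s\nabla f(\w^r),\w^{r+1}-\w^*\rangle+\frac H2\|\w^{r+1}-\w^r\|^2.
\]
By the optimality condition of the projection and Young's inequality, the right side is at most
\[
\frac{\|\w^r-\w^*\|^2-\|\w^{r+1}-\w^*\|^2}{2\gamma}+\frac\beta2\|\boldsymbol\xi_r\|^2-\langle\boldsymbol\xi_r,\w^r-\w^*\rangle+B\|\mathbf e_r\|.
\]
Taking expectations, averaging over $r$ and using convexity, we obtain
\[
s\,\big(\E f(\hat\w)-f(\w^*)\big)\le\frac{HB^2}{2R}+B\sqrt{\frac VN}+B(b+\eta HD\bar K).
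\]
Substituting the values of $s$, $b$ and $V$, and using $3Nk\ge N+K\sqrt N$, gives both upper bounds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DFedRW} C.~Wang, Z.~Wei, L.~Liu, Q.~Deng, Y.~Wu, Y.~Niu, Y.~Pang, and Z.~Feng, ``Decentralized federated averaging via random walk,'' \emph{arXiv:2508.21286}, 2025.
\bibitem{FedProx} T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar, and V.~Smith, ``Federated optimization in heterogeneous networks,'' in \emph{Proc. Mach. Learn. Syst.}, 2020.
\bibitem{FedNova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{PacMan} X.~Chen, P.~Parag, R.~Bhagat, Z.~Liu, and S.~El~Rouayheb, ``Random walk learning and the Pac-Man attack,'' \emph{arXiv:2508.05663}, 2025.
\bibitem{GH} P.~W. Glynn and P.~Heidelberger, ``Bias properties of budget constrained simulations,'' \emph{Oper. Res.}, vol.~38, no.~5, pp.~801--814, 1990.
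\bibitem{WangJi} S.~Wang and M.~Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{Proc. ICLR}, 2024.
\bibitem{Duchi} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, no.~4, pp.~1549--1578, 2012.
\bibitem{Sun} T.~Sun, Y.~Sun, and W.~Yin, ``On Markov chain gradient descent,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{Proc. ICML}, 2023.
\bibitem{Yeh} T.~Yeh and X.~Chen, ``Multi-token random-walk learning via meeting-triggered information exchange,'' \emph{arXiv:2610.14716}, 2026.
\bibitem{Egger} M.~Egger, R.~Bitar, G.~Ayache, A.~Wachter-Zeh, and S.~El~Rouayheb, ``Self-regulating random walks for resilient decentralized learning on graphs,'' \emph{arXiv:2407.11762}, 2024.
\bibitem{Murray} L.~M. Murray, S.~Singh, P.~E. Jacob, and A.~Lee, ``Anytime Monte Carlo,'' \emph{arXiv:1612.03319}, 2016.
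\bibitem{Hoffman} E.~B. Hoffman, P.~K. Sen, and C.~R. Weinberg, ``Within-cluster resampling,'' \emph{Biometrika}, vol.~88, no.~4, pp.~1121--1134, 2001.
\bibitem{Williamson} J.~M. Williamson, S.~Datta, and G.~A. Satten, ``Marginal analyses of clustered data when cluster size is informative,'' \emph{Biometrics}, vol.~59, no.~1, pp.~36--42, 2003.
\bibitem{LyonsPeres} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge Univ. Press, 2016.
\bibitem{LevinPeres} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Amer. Math. Soc., 2017.
\bibitem{GillLevit} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, pp.~365--397, 2012.
\end{thebibliography}
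\end{document}
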